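# What Intermediate Outcome Tests Reveal When the Mediator Is Not Binary

Claude

*Autonomous unpublished manuscript*

## Abstract

Experimenters often probe a causal mechanism by estimating the effect of treatment on a mediator. Blackwell, Ma, and Opacic (2024) bounded the indirect effect behind these *intermediate outcome tests* for a binary mediator and a binary outcome. We derive closed-form sharp bounds for any real-valued mediator, any bounded outcome, and any limit on the share of units that violate monotonicity. The power of the tests to rule out a mechanism fades as the mediator takes more values, and it can vanish for a continuous mediator. We also find sharp bounds when the average effect of the mediator on the outcome is restricted or known. For binary outcomes that respond monotonically to the mediator, we give a necessary and sufficient condition for establishing a mechanism.

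## 1 Introduction

Once an experiment shows that a treatment works, researchers want to know why. Since the mediator is rarely randomized, many settle for showing that treatment moves it. Blackwell, Ma, and Opacic (2024), hereafter BMO, call this an intermediate outcome test (IOT). Their main result gives sharp bounds on the indirect effect when treatment moves the mediator in only one direction. Under that assumption, a small effect on the mediator implies a small indirect effect. They also show that assuming a positive average effect of the mediator on the outcome cannot sign the indirect effect.

These results require binary variables, so BMO split their mediators and outcomes at the median. Yet empathy and fear come in degrees. With more than two mediator values, monotonicity no longer identifies how many units respond to treatment, and the binary argument breaks down.

In this paper, we remove the binary restriction. Our main result gives the joint identified set of the two average indirect effects in closed form. The mediator may be discrete, continuous, or mixed, and any stated share of units may violate monotonicity. The key step characterizes every possible distribution of the units whose mediator does not change and shows that there is a smallest one. We also treat several mediators at once, and we show that ruling out a mechanism on a $K$-point scale can require on the order of $K^2$ observations.

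What would it take to establish a mechanism? We find sharp bounds given information on the mediator's average dose-response curve, which tightens BMO's second proposition even in the binary case. On a fine scale, exact knowledge of this curve can be worthless. It becomes useful if each unit's outcome is monotone in the mediator, and we determine exactly when the sign is then identified.

Our work builds on the binary bounds of Sjölander (2009) and Imai, Tingley, and Yamamoto (2013). The latter also study designs that manipulate the mediator. Breum et al. (2025) give recent binary results, and Miles et al. (2017) allow a polytomous mediator under restrictions on mediator-outcome confounding that we do not impose. Flores and Flores-Lagunes (2010) bound mediation effects through the units whose mediator does not change. Like them, we use the trimming argument of Horowitz and Manski (1995) and Lee (2009).

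Three recent papers are closest to ours. Kwon and Roth (2026) bound direct effects among units with an unchanged, finitely supported mediator. They minimize the shares of these units by linear programming, with a closed form under exact monotonicity. In that finite monotone case, our Proposition 2 follows readily from their shares. Côté and Wang (2026, Proposition 2) find the largest total probability of a nonzero effect under exact monotonicity for arbitrary marginals. Semenova, Khandamiryan, and Korobka (2026) bound effects within principal strata, allowing covariates and limited defiers. We add the whole set of feasible distributions of unchanged units, for arbitrary marginals and any defier limit, and the resulting bounds on population indirect effects. To our knowledge, the bounds of Section 5 are also new for nonbinary mediators.

Section 2 gives an example and Section 3 sets out notation. Section 4 derives the main bounds, Section 5 turns to establishing mechanisms, and Section 6 concludes. Proofs are in the appendices.

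## 2 A Motivating Example

Consider a hypothetical experiment that measures empathy on a five-point scale. The outcome is binary and equals one for half of every cell.

| Empathy | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Control | 0.3 | 0.2 | 0.1 | 0.3 | 0.1 |
| Treated | 0.1 | 0.2 | 0.3 | 0.1 | 0.3 |

Suppose treatment lowers no one's empathy. In each arm, 40% of respondents lie above the pooled median, so the binary bounds applied to a median split collapse to zero. As we will see, the sharp bounds on the effect through empathy itself are $[-0.4,0.4]$. Reading the split as evidence about empathy adds the assumption that movement within each half of the scale does not matter.

## 3 Notation and Quantities of Interest

Let $A\in\{0,1\}$ be the treatment, $M\in\mathbb R$ the mediator, and $Y\in[0,1]$ the outcome. Any bounded outcome can be rescaled to this range. The potential mediators are $M(a)$, and the potential outcomes $Y(a,m)\in[0,1]$ are jointly measurable in the unit and $m$. We write $Y(a)=Y(a,M(a))$ and observe $M=M(A)$ and $Y=Y(A)$. Our target is the average natural indirect effect (ANIE),
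$$\delta(a)=\mathbb E[Y(a,M(1))-Y(a,M(0))].$$

In arm $a$, let $M$ have distribution $P_a$, distribution function $F_a$, and point masses $p_a(m)$. Put $\bar y=\mathbb E[Y\mid A=1]$ and, for discrete data, $p_{ym\cdot a}=\mathbb P(Y=y,M=m\mid A=a)$. Splitting the mediator at $m$ gives the IOT
$$\alpha(m)=\mathbb P(M\ge m\mid A=1)-\mathbb P(M\ge m\mid A=0).$$
A *$K$-point mediator* takes values in $\{1,\dots,K\}$, with $K\ge2$. The average treatment effect on such a mediator is $\mathrm{ATM}=\sum_{m=1}^K\alpha(m)$.

### 3.1 Identifying assumptions

**Assumption 1 (Randomization).** $\{M(\cdot),Y(\cdot,\cdot)\}$ is independent of $A$, and $0<\mathbb P(A=1)<1$.

**Assumption 2 (Limited defiers).** $\mathbb P[M(1)<M(0)]\le\gamma$.

The case $\gamma=0$ is BMO's monotonic mediator response (MMR), and $\gamma=1$ imposes nothing. A *compatible model* is a distribution of potential variables that satisfies the maintained assumptions and reproduces the observed distribution. We suppose throughout that one exists, which implies $\alpha(m)+\gamma\ge0$ for all $m$. Bounds are *sharp* if they contain exactly the values taken in compatible models.

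## 4 Intermediate Outcome Tests with General Mediators

### 4.1 Principal strata

Call a unit a *stayer* if $M(0)=M(1)$ and a *mover* otherwise. Only movers have indirect effects, so we need to know the possible *stayer distributions*
$$\sigma(S)=\mathbb P[M(0)=M(1)\in S].$$
Let $C=\{m:\alpha(m)+\gamma=0\}$, and define
$$\lambda(S)=\sum_{m\in S}[p_1(m)-\alpha(m)-\gamma]_+ +P_1\{m\in S\cap C:p_1(m)=0\},$$
$$e(m)=p_0(m)+p_1(m)-1+\lambda(\mathbb R)-2\lambda\{m\},$$
$$\sigma^*(S)=\lambda(S)+\sum_{m\in S}e(m)_+ .$$
The last sum turns out to have at most one nonzero term.

**Proposition 1.** *Under Assumptions 1 and 2, a measure $\sigma$ is the stayer distribution of a compatible model if and only if $\nu_0=P_0-\sigma$ and $\nu_1=P_1-\sigma$ are nonnegative and*

*(i) $\nu_1\{m\}\le\alpha(m)+\gamma$ for all $m$, and $\nu_1(C)=0$;*

*(ii) $\nu_0\{m\}+\nu_1\{m\}\le\nu_1(\mathbb R)$ for all $m$.*

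*The measure $\sigma^*$ satisfies these conditions, and $\sigma^*\le\sigma$ for every $\sigma$ that does. Under MMR, (i) implies (ii) and $\sigma^*=\lambda$.*

In words, (i) limits arrivals at $m$ by the IOT at that threshold plus the defier allowance. Condition (ii) says that no mover both leaves and arrives at $m$. A single model therefore maximizes the share of movers at every mediator value in both arms.

### 4.2 Sharp bounds on the ANIE

In arm $a$, that maximal share is $\kappa_a(m)=1-(d\sigma^*/dP_a)(m)$. For $W=Y$ or $W=1-Y$, let
$$B_a(W)=\mathbb E\left[\int_0^1\min\{\kappa_a(M),\ \mathbb P(W>t\mid M,A=a)\}\,dt\ \middle|\ A=a\right].$$

**Proposition 2.** *Under Assumptions 1 and 2, the set of pairs $(\delta(0),\delta(1))$ in compatible models is exactly the rectangle*
$$-B_0(Y)\le\delta(0)\le B_0(1-Y),\qquad -B_1(1-Y)\le\delta(1)\le B_1(Y).$$

For a discrete mediator and binary outcome under MMR, the second interval is
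$$-\sum_m\min\{\alpha(m),p_{0m\cdot1}\}\le\delta(1)\le\sum_m\min\{\alpha(m),p_{1m\cdot1}\}.\tag{1}$$
This gives the interval in Section 2. For binary variables under MMR, Proposition 2 is BMO's Proposition 1. With $\gamma>0$ it gives their limited-defier bounds, except that their printed term $\mathrm{ATM}+1-p_{11\cdot1}$ should read $p_{00\cdot0}+p_{10\cdot0}+p_{10\cdot1}$.

Does a small IOT still imply a small indirect effect? For a $K$-point mediator, summing (i) yields
$$|\delta(a)|\le\mathrm{ATM}+K\gamma.\tag{2}$$
This is sharp for $\delta(1)$ when $Y$ is binary and every $p_{ym\cdot1}\ge\alpha(m)+\gamma$. Indeed, equality in (i) then gives $\nu_0\{m\}=\nu_1\{m+1\}$, with indices modulo $K$, so (ii) holds. On a ten-point scale with no effect on the mediator, allowing 2% defiers can thus permit an ANIE of $0.2$.

Continuous mediators fare worse. If $P_1$ has no atoms, then $\kappa_1(m)=1\{\alpha(m)+\gamma>0\}$. Take $P_0=N(0,1)$ and $P_1=N(\varepsilon,1)$. For every $\varepsilon>0$, the MMR bounds on $\delta(1)$ are $[\bar y-1,\bar y]$, as if we had never measured the mediator. The same holds at $\varepsilon=0$ for every $\gamma>0$.

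### 4.3 Several mediators

Now let $M$ take values in a finite partially ordered set, such as a vector of scales ordered coordinatewise. There need not be a smallest stayer distribution. For example, let $P_0$ be uniform on $\{00,01,10\}$ and $P_1$ uniform on $\{01,10,11\}$. Under monotonicity, either $01$ or $10$ can be free of stayers, but not both.

We can still express the bounds through IOTs. For an order-preserving score $\varphi$, let $\mathrm{ATM}_\varphi$ be the average effect of treatment on $\varphi(M)$. Let $\nabla\varphi(m)=\min_{x\prec m}[\varphi(m)-\varphi(x)]$, with $\min\emptyset=\infty$.

**Proposition 3.** *Under Assumption 1 and $M(0)\preceq M(1)$, the sharp bounds on $\delta(1)$ are $[-B(1-Y),B(Y)]$, where*
$$B(W)=\inf_\varphi\Big\{\mathrm{ATM}_\varphi+\mathbb E\big[(W-\nabla\varphi(M))_+\mid A=1\big]\Big\}.$$

This is an application of optimal transport duality, which Ji, Lei, and Spector (2023) use for causal bounds more generally. For binary mediators, taking $\varphi$ to be their sum shows that the joint ANIE is at most the sum of the separate ATMs.

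### 4.4 Inference

Sampling error grows with the scale in the same way as sensitivity to defiers.

**Proposition 4.** *Suppose Assumption 1 and MMR hold for a $K$-point mediator, with $n$ independent observations per arm. Let $\widehat{\mathrm{ATM}}$ be the difference in sample means.*

*(a) The interval with endpoints $\pm[\widehat{\mathrm{ATM}}+(K-1)\sqrt{3/n}]_+$ covers $\delta(1)$ with probability at least $0.95$. When $\mathrm{ATM}=0$, its expected length is at most $5K/\sqrt n$.*

*(b) Let $K$ be even. Suppose that in both arms $M$ is uniform and $Y$ is an independent fair coin. Any interval with 95% coverage in all MMR models then has expected length at least $\frac16\min\{1,K/\sqrt n\}$.*

In (b), the ANIE is point identified at zero. Even so, no valid procedure can show that it is small unless $n$ is large relative to $K^2$.

## 5 When Can a Mechanism Be Established?

The bounds above always contain zero, because $Y(a,m)$ may be constant in $m$. Suppose, then, that theory or a second experiment tells us about the curve $\mu(m)=\mathbb E[Y(1,m)]$. We state results for $\delta(1)$. Results for $\delta(0)$, given information on $\mathbb E[Y(0,m)]$, follow by exchanging the arms and replacing $(M,Y)$ with $(-M,1-Y)$.

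### 5.1 Knowledge of average effects

Take a $K$-point mediator and let $h(m)=\mathbb E[Y1\{M=m\}\mid A=1]$. The data imply
$$h(m)\le\mu(m)\le h(m)+1-p_1(m).\tag{3}$$
For $s$ in $I_m=[\lambda\{m\},\min\{p_0(m),p_1(m)\}]$, define
$$f_m(s)=\int_0^1\min\{s,\mathbb P(Y>t,M=m\mid A=1)\}\,dt+\min\{\mu(m)-h(m),\ p_0(m)-s\}.$$
Put $f_m^*(\eta)=\max_{s\in I_m}[f_m(s)+\eta s]$ and
$$\Theta(\mu)=\min_k\inf_{\eta\ge0}\Big\{\eta[1-p_0(k)-p_1(k)]+f_k^*(\eta)+\sum_{m\ne k}f_m^*(-\eta)\Big\}.$$
Let $\widetilde\Theta$ be the same function for the outcome $1-Y$.

**Proposition 5.** *Suppose Assumptions 1 and 2 hold and $\mu$ lies in a given convex set of curves satisfying (3), with least element $\mu_-$ and greatest element $\mu_+$. The sharp bounds are*
$$\bar y-\Theta(\mu_+)\le\delta(1)\le\bar y-1+\widetilde\Theta(1-\mu_-).$$
*Under MMR, $\Theta(\mu)=\sum_m f_m(s_m)$, where $s_m$ is the point of $I_m$ nearest to $p_0(m)-\mu(m)+h(m)$.*

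A known curve has $\mu_-=\mu_+$. If we assume only that each step raises the mean outcome by at least $\beta$, then
$$\mu_-(m)=\max_{j\le m}\{h(j)+\beta(m-j)\},\qquad \mu_+(m)=\min_{j\ge m}\{h(j)+1-p_1(j)-\beta(j-m)\}.$$

For $M,Y\in\{0,1\}$ under MMR, the lower bound becomes
$$(\mathrm{ATM}-p_{01\cdot1})_+-\min\{\mathrm{ATM},\ p_{11\cdot1}+p_{00\cdot1}-\beta\}.$$
It is positive exactly when $\beta>p_{00\cdot1}+\min\{p_{11\cdot1},p_0(1)\}$.

At $\beta=0$, this confirms BMO's conclusion that the sign is unidentified. It also shows that the lower bound printed in their Proposition 2 is not always sharp. Let $(p_{00\cdot a},p_{10\cdot a},p_{01\cdot a},p_{11\cdot a})$ equal $(0.4,0.4,0.1,0.1)$ under control and $(0.05,0.05,0.8,0.1)$ under treatment. Their expression gives $-0.55$, while the sharp value is $-0.15$.

On fine scales, their negative conclusion becomes stronger. Suppose
$$p_0(m)+p_1(m)\le\min\{\mu(m),1-\mu(m)\}\quad\text{for all }m.\tag{4}$$
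Then the last term of $f_m$ is $p_0(m)-s$ for both $Y$ and $1-Y$, just as it would be with no information on $\mu$. Knowing the entire curve leaves the bounds of Proposition 2 unchanged.

### 5.2 Monotone outcomes

We now add the monotone response assumption of Manski (1997), which is one part of BMO's full monotonicity.

**Assumption 3 (Monotone outcome response).** For every unit, $m\mapsto Y(1,m)$ is binary, nondecreasing, and right-continuous.

For a $K$-point mediator, we extend the response as a step function, so right-continuity is no restriction. Let $H(t)=\mathbb P(Y=1,M\le t\mid A=1)$ and $\bar H=F_1-H$. Define
$$\begin{aligned}
\ell(s,t)&=H(t)-\mu(s)-[F_0(t)-F_0(s)],\\
b(r,z)&=\mu(r)+\bar H(z-1)-\bar H(r-1)-F_0(z-1),\\
c(j,k)&=H(k)-H(j-1)-\alpha(j)-[\mu(k)-\mu(j)].
\end{aligned}$$

**Proposition 6.** *Suppose Assumptions 1 and 3 and MMR hold, and $\mu$ is known.*

*(a) For any real-valued mediator, the smallest compatible value of $\delta(1)$ is*
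$$L=\sup\sum_i\ell(s_i,t_i),$$
*where the supremum runs over finite, possibly empty, families of disjoint intervals $(s_i,t_i]$. In particular, $\delta(1)>0$ in every compatible model if and only if, for some $s<t$,*
$$\mathbb P(Y=1,M\le t\mid A=1)>\mu(s)+\mathbb P(s<M\le t\mid A=0).\tag{5}$$

*(b) For a $K$-point mediator, the sharp bounds are $[L,U]$, where*
$$U=\bar y-\max\Big\{b(r,z)+\sum_i c(j_i,k_i)\Big\}.$$
*The maximum runs over integers $1\le r\le z\le K+1$ and possibly empty families of disjoint integer intervals $[j_i,k_i]\subseteq[1,z-1]$. In $b$, we set $\mu(K+1)=1$.*

The left side of (5) counts treated successes with a mediator of at most $t$. A success that owes nothing to the mechanism must either occur already at mediator value $s$, or belong to a unit whose mediator would lie in $(s,t]$ without treatment. If these two groups are too small, the mechanism must operate. The proposition shows that this is the only way to establish it.

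For an illustration, let $M$ be uniform on $\{1,\dots,10\}$ under control and on $\{11,\dots,20\}$ under treatment. Let $\mu$ be $0.2$ on the lower half and $0.8$ on the upper half, and let 80% of every treated cell have $Y=1$. Condition (4) holds, so the curve alone leaves the bounds at $[-0.2,0.8]$. Under Assumption 3, $\ell(10,20)=0.6$ and $b(1,1)=0.2$, which identify $\delta(1)=0.6$.

## 6 Conclusion

What an IOT reveals depends on the scale of the mediator. With $K$ values, both defiers and sampling error can be magnified by a factor of order $K$. With a continuum, an arbitrarily small effect on the mediator can leave the indirect effect unrestricted beyond the range of the outcome. Researchers who use these tests should therefore compute bounds on the original scale, or defend the coarsening as a separate assumption.

Several questions remain. We have omitted covariates, and Proposition 5 requires finitely many mediator values. Proposition 6 requires a binary outcome and exact monotonicity, and we have proved its upper bound only for finite scales.

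## Appendix A. Bounds under Limited Defiers

Mixtures of compatible models are compatible, so it suffices to attain endpoints or corners. In every construction, $A$ is drawn independently. Outcomes left unspecified are drawn from their observed distribution given $M(a)$ and held constant in $m$.

We use three standard facts.

- **Quantile pairing.** Two measures on the extended real line with equal mass can be paired with $x\le y$ if the distribution function of $x$ is everywhere at least that of $y$.
- **Minimax** (Sion 1958). A maximum over a compact convex set and an infimum over a convex set can be exchanged if the objective is continuous, concave in the first argument, and affine in the second.
- **Max-flow min-cut.** In a finite network, the maximum flow equals the minimum cut capacity. Any flow can be augmented to a maximum flow without reducing the flow on an arc into the sink.

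### Proof of Proposition 1

*Necessity.* The measure $\nu_a$ is the distribution of $M(a)$ restricted to movers, so it is nonnegative. No mover has $M(0)=M(1)=m$, which gives (ii).

For (i), let $E_m=\{M(0)<m\le M(1)\}\cup\{m\le M(1)<M(0)\}$. We have
$$\alpha(m)=\mathbb P[M(0)<m\le M(1)]-\mathbb P[M(1)<m\le M(0)].$$
The events $\{M(1)<m\le M(0)\}$ and $\{m\le M(1)<M(0)\}$ are disjoint sets of defiers. Hence $\mathbb P(E_m)\le\alpha(m)+\gamma$. Every mover with $M(1)=m$ lies in $E_m$, which proves the first part of (i).

Let $C_0$ consist of a countable dense subset of $C$ and the countably many points of $C$ isolated from the left. Every point of $C$ is the limit of a nondecreasing sequence in $C_0$. So every mover with $M(1)\in C$ lies in $E_m$ for some $m\in C_0$. These events are null, and thus $\nu_1(C)=0$.

*Sufficiency.* Let $\nu_a$ have distribution function $N_a$ and total mass $w$. We must pair $x\sim\nu_0$ with $y\sim\nu_1$ with no ties and with defier mass at most $\gamma$. Call a pair *bad* if $y\le x$. Since $N_0(m-)-N_1(m-)=\alpha(m)$, condition (i) gives
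$$N_1(m)\le N_0(m-)+\gamma.\tag{6}$$

We begin with a shifted quantile pairing, of the kind used by Rüschendorf (1982). For $0<u<w-\gamma$, pair $x=N_0^{-1}(u)$ with $y=N_1^{-1}(u+\gamma)$. Pair the remaining mass, at most $\gamma$, arbitrarily. If a shifted pair is bad, then
$$u+\gamma\le N_1(y)\le N_0(y-)+\gamma\le N_0(x-)+\gamma\le u+\gamma,$$
so equality holds throughout. If $y$ is an atom of $\nu_1$, this leaves only countably many $u$. Otherwise $\alpha(y)=-\gamma$, so $y$ lies in the $\nu_1$-null set $C$. The bad mass is therefore at most $\gamma$.

We next remove ties without increasing the bad mass. Let the tied values have measure $\theta$, with total mass $v$. If no atom exceeds $v/2$, re-pair quantile $u$ of $\theta$ with quantile $u+v/2$ modulo $v$. This leaves ties for at most finitely many $u$, and it alters only pairs that were already bad.

If instead $\theta\{m\}>v/2$, set aside mass $d=2\theta\{m\}-v$ at $(m,m)$. No atom of the remaining ties exceeds half their mass, so we re-pair them as before. By (ii), pairs with neither coordinate equal to $m$ now have mass
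$$w-\nu_0\{m\}-\nu_1\{m\}+d\ge d.$$
Take mass $d$ of these pairs, and replace $(x,y)$ and $(m,m)$ by $(x,m)$ and $(m,y)$. No ties remain. The bad mass does not grow, because
$$1\{m\le x\}+1\{y\le m\}\le1+1\{y\le x\}.$$
Adding $\sigma$ on the diagonal completes the model.

*The smallest measure.* For $0\le\sigma\le P_1$, condition (i) is equivalent to $\sigma\ge\lambda$. For any feasible $\sigma$, condition (ii) then gives
$$\sigma\{m\}\ge p_0(m)+p_1(m)-1+\sigma(\mathbb R\setminus\{m\})\ge\lambda\{m\}+e(m).$$
Thus $\sigma\ge\sigma^*$. Since a feasible $\sigma$ exists, $\lambda\le\sigma^*\le P_a$ for both $a$.

Call $\nu_0\{m\}+\nu_1\{m\}-w$ the *excess* at $m$. Whenever $\nu_0,\nu_1\ge0$,
$$\text{the excesses at two distinct points sum to at most zero.}\tag{7}$$
The excess under $\lambda$ is $e(m)$, so it is positive at no more than one point. If there is such a point, adding $e(m)$ stayers there makes its excess zero. By (7), all other excesses are then nonpositive. In either case, $\sigma^*$ satisfies (ii).

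Finally, if $\gamma=0$, then (6) gives $\nu_1\{m\}\le N_0(m-)\le w-\nu_0\{m\}$, which is (ii). ∎

### Proof of Proposition 2

Let $Z$ indicate a mover. The unit-level indirect effect lies between $-(1-Y(1))Z$ and $Y(1)Z$ for $a=1$. It lies between $-Y(0)Z$ and $(1-Y(0))Z$ for $a=0$.

By Proposition 1, $\mathbb P(Z=1\mid M(a))\le\kappa_a(M(a))$. For $W=Y(a)$ or $1-Y(a)$, it follows that
$$\mathbb E[WZ\mid M(a)]=\int_0^1\mathbb P(W>t,Z=1\mid M(a))\,dt\le\int_0^1\min\{\kappa_a(M(a)),\mathbb P(W>t\mid M(a))\}\,dt.$$
Taking expectations proves all four bounds.

For sharpness, draw the mediators with stayer distribution $\sigma^*$, and draw an independent uniform $V$. Set $V_a=1-\kappa_a(M(a))V$ for movers and $V_a=[1-\kappa_a(M(a))]V$ for stayers. Given $M(a)$, the variable $V_a$ is uniform, and movers occupy its top values.

Let $Y(a)$ be the observed conditional quantile of $Y$ given $M=M(a)$ and $A=a$, evaluated at either $V_a$ or $1-V_a$. Both choices reproduce the data. They give equality above for $W=Y(a)$ and $W=1-Y(a)$, respectively. For $m\ne M(a)$, set $Y(a,m)=0$ in the first case and $Y(a,m)=1$ in the second. The choice can be made separately in each arm, so all four corners are attained. ∎

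## Appendix B. Several Mediators and Inference

### Proof of Proposition 3

As above, the upper bound is the maximum of $\mathbb E[Y(1)Z]$ over conditional distributions of $M(0)\preceq M(1)$ given $(M(1),Y(1))$, subject to $M(0)\sim P_0$. Without this last constraint, the conditional distributions form a weak-* compact convex set. On this set, the objective and the distribution of $M(0)$ are continuous and affine.

Attach multipliers $\varphi$ to the constraint. By minimax, the attained maximum equals
$$\inf_\varphi\Big\{\mathbb E\max_{x\preceq M(1)}\big[Y(1)1\{x\ne M(1)\}+\varphi(x)\big]-\int\varphi\,dP_0\Big\},$$
where $\varphi$ ranges over all real functions.

Replacing $\varphi(m)$ by $\max_{x\preceq m}\varphi(x)$ leaves the first term unchanged, since $Y(1)\ge0$. It cannot decrease the integral, so order-preserving scores suffice. The inner maximum is $\varphi(M(1))+[Y(1)-\nabla\varphi(M(1))]_+$, which gives $B(Y)$. Apply the same argument to $1-Y$ for the lower bound. ∎

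### Proof of Proposition 4

(a) Hoeffding's inequality gives
$$\mathbb P(\mathrm{ATM}-\widehat{\mathrm{ATM}}>t)\le e^{-nt^2/(K-1)^2}.$$
Since $e^{-3}<0.05$, coverage follows from (2). The estimator has variance at most $(K-1)^2/(2n)$. At $\mathrm{ATM}=0$, the expected length is thus at most $2(K-1)(2^{-1/2}+\sqrt3)/\sqrt n\le5K/\sqrt n$.

(b) We use Le Cam's two-point argument. Let $\eta=1/(2\sqrt n)$. Change $p_1(m)$ to $(1-\eta)/K$ on the lower half of the scale and $(1+\eta)/K$ on the upper half. Then $\alpha(m+1)=\eta\min\{m,K-m\}/K\ge0$, so these data are compatible with MMR. Also, every $p_{ym\cdot1}\ge1/(4K)$.

By (1), the sharp bounds under this alternative are $[-B,B]$, with
$$B\ge\frac1K\sum_{m=1}^{K-1}\min\Big\{\frac14,\ \eta\min\{m,K-m\}\Big\}\ge\frac18\min\Big\{1,\frac K{\sqrt n}\Big\}.$$
The last step uses $\min\{1/4,\eta x\}\ge(2x/K)\min\{1/4,\eta K/2\}$ for $0\le x\le K/2$, together with $\sum_m\min\{m,K-m\}=K^2/4$.

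The chi-squared divergence between the two sample distributions is $(1+\eta^2)^n-1\le e^{1/4}-1$. Their total variation distance is at most half its square root, which is below $0.27$. Under the original distribution, the interval therefore covers each point of $[-B,B]$ with probability at least $0.68$. Integrating over these points gives an expected length of at least $1.36B\ge\frac16\min\{1,K/\sqrt n\}$. ∎

## Appendix C. Bounds with Knowledge of Average Effects

### Proof of Proposition 5

Fix $\mu$ satisfying (3) and feasible stayer masses $s_m=\sigma\{m\}$. Consider $\mathbb E[Y(1,m)1\{M(0)=m\}]$.

Stayers contribute at most the first term of $f_m(s_m)$, by the trimming inequality in the proof of Proposition 2. Movers with $M(0)=m$ have mass $p_0(m)-s_m$. They lie in $\{M(1)\ne m\}$, over which $Y(1,m)$ integrates to $\mu(m)-h(m)$. So they contribute at most the second term.

These bounds can hold with equality for all $m$ at once. Give stayers the highest observed outcomes at each level, as in the proof of Proposition 2. Among units with $M(1)\ne m$, set $Y(1,m)=1$ on mass $\mu(m)-h(m)$, taking units with $M(0)=m$ first. Set it to zero on the rest. This is possible by (3), and it yields the curve $\mu$.

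By Proposition 1, the largest value of $\mathbb E[Y(1,M(0))]$ is therefore the maximum of the concave function $\sum_m f_m(s_m)$ on $\prod_m I_m$, subject to
$$1-p_0(k)-p_1(k)+s_k-\sum_{m\ne k}s_m\ge0,\qquad k=1,\dots,K.\tag{8}$$

We claim that this equals the smallest of the $K$ maxima obtained by imposing one constraint at a time. Take a maximizer over the whole box. If it satisfies (8), the claim is immediate. Otherwise it violates some constraint $k$. Join it by a segment to a maximizer under constraint $k$ alone. By concavity, the point of the segment where constraint $k$ binds is also such a maximizer. By (7), it satisfies all the other constraints, which proves the claim.

Minimax with one multiplier $\eta$ now gives $\Theta(\mu)$. Each $f_m$ is nondecreasing in $\mu(m)$, so the largest value over admissible curves is $\Theta(\mu_+)$. This proves the lower bound. The same argument for $1-Y$ proves the upper bound.

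Under MMR, (8) is redundant. The first term of $f_m$ has slopes in $[0,1]$. The slope of the second changes from $0$ to $-1$ at $p_0(m)-\mu(m)+h(m)$. The nearest point of $I_m$ therefore maximizes $f_m$. ∎

## Appendix D. Bounds with Monotone Outcomes

Under Assumption 3, $Y(1,m)=1\{T\le m\}$ for a threshold $T\in[-\infty,\infty]$ with $\mathbb P(T\le m)=\mu(m)$. Under MMR,
$$\delta(1)=\mathbb P[M(0)<T\le M(1)]=\bar y-\mathbb P[T\le M(0)].\tag{9}$$
Compatibility implies $F_0\ge F_1$ and $\mu\ge H$. We write $|\xi|$ for the total mass of a measure $\xi$.

### Proof of Proposition 6(a)

*Validity.* The event
$$\{Y(1)=1,\ M(1)\le t,\ T>s,\ M(0)\notin(s,t]\}$$
has probability at least $\ell(s,t)$. On it, $M(0)\le s<T\le M(1)\le t$. Disjoint intervals give disjoint events, so $\delta(1)\ge L$.

*A flow on a grid.* Let $\omega=\min\{F_0-F_1,\mu-H\}$, which is nonnegative and right-continuous. Set $\omega(-\infty)=0$. A finite grid cuts the line into cells $(s,t]$. Give each cell

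- an arc from the source, with capacity equal to its $P_0$-mass;
- an arc to the sink, with capacity equal to its $dH$-mass;
- an arc to the next cell on the right, if there is one, with capacity $\omega(t)$.

Given a cut, merge the cells on the sink side into maximal intervals $(s,t]$. The capacity of the cut is
$$\bar y-\sum_{(s,t]}\big\{H(t)-H(s)-F_0(t)+F_0(s)-\omega(s)\big\}.$$
If $\omega(s)=F_0(s)-F_1(s)$, the summand is at most $F_1(t)-F_0(t)\le0$. Otherwise it equals $\ell(s,t)$, read as a limit if $t=\infty$. Hence there is a flow of value at least $\bar y-L$.

Decompose this flow into paths. Spread each entry point $x$ and exit point $y$ over its cell in proportion to $P_0$ and $dH$, respectively. We obtain a measure on pairs $(x,y)$ with marginals at most $P_0$ and $dH$. At each grid point $g$, it gives no mass to $\{y<g<x\}$ and mass at most $\omega(g)$ to $\{x<g<y\}$.

*Passing to the limit.* Take nested grids with dense union. The dominated marginals make these measures tight, so a subsequence converges weakly to a measure $\xi$. Its marginals are again at most $P_0$ and $dH$, and $|\xi|\ge\bar y-L$. The two bounds on open sets also pass to the limit. In particular, $x\le y$ holds $\xi$-almost everywhere. Letting grid points decrease to $m$, Fatou's lemma and right-continuity give
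$$\xi(x\le m<y)\le\omega(m)\quad\text{for all }m.$$

*The model.* Create units with $(M(0),M(1),Y(1))=(x,y,1)$ according to $\xi$. The unused parts of $P_0$ and $P_1$ have distribution functions that differ by
$$F_0(m)-F_1(m)-\xi(x\le m<y)\ge0.$$
Pair them with $M(0)\le M(1)$, and assign $Y(1)$ to complete the observed distribution.

It remains to assign thresholds. Let $R=M(0)$ for the $\xi$ units, and let $R=M(1)$ for the other units with $Y(1)=1$. Then
$$\mathbb P(Y(1)=1,R\le m)=H(m)+\xi(x\le m<y)\le\min\{\mu(m),\bar y\}.$$
So the lowest mass $\bar y$ of the distribution of $T$ can be assigned to these units with $T\le R$.

The remaining, highest mass $1-\bar y$ stochastically dominates the thresholds of the units with $Y(1)=0$ in any compatible model. Those thresholds exceed $M(1)$. Composing with the quantile pairing therefore assigns the remaining mass to our units with $Y(1)=0$ so that $T>M(1)$.

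This model is compatible, and (9) gives $\delta(1)\le\bar y-|\xi|\le L$. Thus $L$ is attained, and $L>0$ is equivalent to (5). ∎

### Proof of Proposition 6(b)

Code $T\in\{1,\dots,K+1\}$, where $K+1$ means that the outcome is always zero.

*Validity.* The events $\{T\le r,M(0)<z\}$ and $\{Y(1)=0,r\le M(1)<z\}$ are disjoint subsets of $\{M(0)<z\}$. Hence
$$\mathbb P[T\le r,M(0)\ge z]\ge b(r,z).$$
Under MMR, $\alpha(j)=\mathbb P[M(0)<j\le M(1)]$, so
$$\mathbb P\big[Y(1)=1,\ j\le M(1)\le k,\ M(0)\ge j,\ T\notin(j,k]\big]\ge c(j,k).$$
Both displayed events imply $T\le M(0)$. They place $M(0)$ in $[z,K]$ and in $[j,k]$, respectively, so the events for an admissible family are disjoint. By (9), $\delta(1)\le U$.

*A network.* Give each threshold $t$ a node with a source arc of capacity $\mathbb P(T=t)$. Each level $m$ has two nodes:

- a *failure node*, which receives an arc from every threshold $t>m$ and has a sink arc of capacity $p_{0m\cdot1}$;
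- a *success node* of capacity $\alpha(m)$, which receives arcs from threshold $m$ and from success node $m-1$ (if $m>1$), and has a sink arc of capacity $p_{1m\cdot1}$.

Internal arcs have infinite capacity. A flow consists of a measure $\zeta$ on pairs $(t,y)$ with $t>y$ and a measure $\xi$ on pairs with $t\le y$. Here $t$ is the threshold used and $y$ is the exit level. The node capacities read
$$\xi(t\le m\le y)\le\alpha(m).\tag{10}$$

*Every cut has capacity at least $1-\bar y+U$.* A finite cut is a set of source arcs, sink arcs, and success nodes that meets every source-sink path. We may include success node 1, since $\alpha(1)=0$. Let $r$ be the first level whose failure sink arc is uncut, or $K+1$ if there is none. The source arcs of all thresholds above $r$ must be cut.

Assign each uncut success sink arc to the nearest cut success node $j$ at or below its level. For each $j$ used, let $k$ be the highest level assigned to it. The intervals $[j,k]$ are disjoint and cover all uncut success sink arcs. The source arcs in each $(j,k]$ must be cut.

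Let $z$ be the left endpoint of the first interval with $k\ge r$, or $K+1$ if there is none. Put $r'=\min\{r,z\}$. All source arcs above $r'$ are cut, and the intervals before $z$ all end below $r'$. Summing over those earlier intervals, the capacity is at least
$$\bar H(r'-1)+[1-\mu(r')]+\alpha(z)+H(z-1)-\sum c(j,k).$$
Since $\alpha(z)=F_0(z-1)-H(z-1)-\bar H(z-1)$, this equals
$$1-b(r',z)-\sum c(j,k)\ge1-\bar y+U.$$

*Choosing a flow.* Any compatible model supplies a flow with $\xi=0$ that fills every failure sink arc. Augmenting it yields a maximum flow with $|\zeta|=1-\bar y$ and $|\xi|\ge U$. Among maximum flows with $|\zeta|=1-\bar y$, choose one that maximizes $\int t\,d\zeta-\int y\,d\xi$.

Let $G'$ and $H'$ be the cumulative unused capacities of the source arcs and the success sink arcs. Both have total $\bar y-|\xi|$. We claim that $G'\ge H'$.

If not, let $m$ be the first level with $G'(m)<H'(m)$. There is then unused success capacity at $m$ and unused threshold mass above $m$. If $\zeta$ uses a threshold $t\le m$, moving a little of that mass to an unused threshold above $m$ improves the objective. If it uses none, then
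$$\xi(t\le m<y)=[\mu(m)-G'(m)]-[H(m)-H'(m)]>0.$$
Letting a little of this mass exit at $m$ preserves (10) and again improves the objective. Either case is a contradiction, which proves the claim.

*The model.* By the claim, the unused capacities can be paired with $t\le y$. Together with $\xi$ and $\zeta$, this gives a distribution of $(T,M(1))$ that reproduces $\mu$ and the treated arm.

Set $R=T-1$ on the $\xi$ units and $R=M(1)$ on all others. By (10), for $m=0,\dots,K$,
$$\mathbb P(R\le m)=F_1(m)+\xi(t\le m+1\le y)\le F_1(m)+\alpha(m+1)=F_0(m).$$
We can thus draw $M(0)\sim P_0$ with $M(0)\le R$. MMR holds, and every $\xi$ unit has $M(0)<T\le M(1)$. Therefore $\delta(1)\ge|\xi|\ge U$. ∎
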